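\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\Ent}{\mathsf H}
\newcommand{\D}{\mathsf D}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\Ppoly}{\mathsf{P/poly}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\polylog}{\mathsf{polylog}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\be}{\mathbf e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

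\title{The Parallel Complexity of Equivalences between\\ Hardness and Pseudoentropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu and Vadhan (2025) proved that hardness and pseudoentropy are equivalent for every entropy notion with a bounded, efficiently computable gradient. For $L$ labels and error $\eps$, the Enhanced Regularity Lemma behind their proof calls $O((\log L)/\eps^2)$ distinguishers one after another. They observe that this may prevent its use in shallow circuit classes such as $\TC^0$.

We show that the equivalence itself is sequential. Every circuit of depth $d$ can be encoded in an entropy notion with a shallow gradient, so that any predictor witnessing the equivalence evaluates the circuit. The encoding reaches $d=\Omega((\log L)/\eps^2)$, which is optimal. Consequently, for polynomially many labels, both the equivalence and the Enhanced Regularity Lemma hold in $\TC^0$ with small constant error if and only if $\TC^0=\TC^1$. With inverse-polynomial error, they hold in $\TC^0$ or $\NC$ if and only if that class equals $\Ppoly$. Unconditionally, black-box proofs need $\Omega((\log L)/\eps^2)$ rounds, even with $\exp(L^{\Omega(1)})$ queries.

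We then identify two settings in which the depth can be removed. For boundedly many labels, the Enhanced Regularity Lemma and the Multicalibration Theorem hold in $\TC^0$ with inverse-polynomial error. For polynomially many labels and constant error, a single $\TC^0$ simulator serves all \emph{symmetric} entropy notions with bounded gradients, with no assumption on their complexity.
\end{abstract}

\section{Introduction}

\subsection{Background on Hardness, Pseudoentropy, and Depth}

Let $X$ be a random $n$-bit string and let $Y$ be a correlated label taking $L$ values. There are two ways to say that $Y$ looks more random than it is. It is \emph{hard} if no small circuit, given $X$, approximates the conditional distribution of $Y$. It has a \emph{pseudoentropy gap} if $(X,Y)$ is indistinguishable from a pair $(X,Z)$ in which $Z$ has more conditional entropy.

Vadhan and Zheng~\cite{VZ,Zheng} proved that these agree quantitatively for Shannon entropy and for min-entropy. Zheng~\cite{Zheng} treated the entropy defined by a differentiable, strictly convex function $\varphi$, given a circuit that minimizes $\varphi$ plus a linear function. Casacuberta, Dwork, and Vadhan~\cite{CDV} derived such results from multicalibration~\cite{HKRR} when $L$ is constant. Hu and Vadhan unified this line of work, assuming only that the gradient of $\varphi$ is bounded and easy to compute.

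\begin{theorem}[\cite{HV}, informally stated]\label{thm:hv-informal}
Let $L=\poly(n)$, and let $\varphi$ be convex with a bounded, efficiently computable subgradient. The pseudoentropy gap of $Y$ given $X$, measured by $\varphi$, equals the smallest Bregman divergence achieved by an efficient predictor of $Y$ from $X$.
\end{theorem}

Their tool is an \emph{Enhanced Regularity Lemma}. It gives an efficient forecast $s(X)$ such that a label drawn from $s(X)$ is indistinguishable from $Y$, even to distinguishers that see the forecast. It extends sample-access outcome indistinguishability~\cite{OI} to large alphabets. It also strengthens the regularity and leakage-simulation lemmas of~\cite{TTV,JP}, whose distinguishers do not see the forecast.

The strengthening gives up a useful property. The simulator of~\cite{TTV} calls all its distinguishers in parallel, so it is shallow when they are. In the Enhanced Regularity Lemma, each distinguisher reads the forecast produced by the previous step, and there are $O((\log L)/\eps^2)$ steps. Hu and Vadhan point this out in~\cite[Section~4.1]{HV}, naming $\TC^0$ as a setting where it may be an obstacle. The question is whether the depth comes from their boosting argument or from the statements themselves. In particular, are hardness and pseudoentropy still equivalent when ``efficient'' means ``parallel''?

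\subsection{Our Contributions}

Our main result is that Theorem~\ref{thm:hv-informal} can be made to perform arbitrary sequential computation.

\begin{theorem}[Encoding Theorem, informally stated]
Let $C$ be a circuit of size $L^{c}$ and depth $c(\log L)/\eps^2$, where $c>0$ is a small constant and $L^{-c}\le\eps\le c$. There are a label $Y$ and a convex function $\varphi$ with a shallow gradient such that:
\begin{enumerate}
\item one shallow distinguisher certifies that the pseudoentropy gap of $Y$ is at most $\eps$;
\item a shallow circuit recovers $C(x)$ from any prediction for $Y|_{X=x}$ with divergence at most $4\eps$.
\end{enumerate}
\end{theorem}

By the first item, Theorem~\ref{thm:hv-informal} promises an accurate predictor. By the second, that predictor has done the work of $C$. We combine this with new shallow simulators to obtain the following.

\begin{itemize}
\item For polynomially many labels, the parallel versions of Theorem~\ref{thm:hv-informal} and of the Enhanced Regularity Lemma are each \emph{equivalent} to a collapse of circuit classes (Theorem~\ref{thm:classes}). This makes no assumption on the method of proof.

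\item Black-box proofs of either statement need $\Omega((\log L)/\eps^2)$ adaptive rounds (Theorem~\ref{thm:blackbox}). Thus exponentially many parallel queries save only a constant factor over the algorithm of~\cite{HV}.

\item For boundedly many labels, one round and constant depth suffice for the Enhanced Regularity Lemma and for multicalibration. For general $L$, depth $\poly(L,\log(1/\eps))$ suffices, an exponential improvement in $\eps$ (Theorem~\ref{thm:small} and Corollary~\ref{cor:mc}). No black-box proof achieves constantly many rounds and polynomial size for an unbounded number of labels (Theorem~\ref{thm:small-lb}).

\item Hu and Vadhan show that an inefficient $\varphi$ can force simulators of size $\exp(\Omega(L))$ at constant error. That obstruction and ours both need an entropy that depends on the names of the labels. At constant error, one simulator of polynomial size and constant depth serves \emph{every} symmetric $\varphi$ with bounded gradient (Theorem~\ref{thm:symmetric}).
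\end{itemize}

The table shows when the Enhanced Regularity Lemma holds within a class. All classes in this paper are nonuniform.

\begin{center}
\begin{tabular}{llll}
labels & error & in $\TC^0$ & in $\NC$\\\hline
$O(1)$ & $1/\poly(n)$ & yes & yes\\
$\omega(1)$ to $\polylog(n)$ & $1/\poly(n)$ & no black-box proof & yes\\
$\poly(n)$ & small constant to $1/\polylog(n)$ & iff $\TC^0=\TC^1$ & yes, by \cite{HV}\\
$\poly(n)$ & $1/\poly(n)$ & iff $\TC^0=\Ppoly$ & iff $\NC=\Ppoly$
\end{tabular}
\end{center}

\paragraph{Related work.}
Our convex function descends from Nemirovski's lower bound for parallel convex optimization~\cite{Nem}; see~\cite{DG,BJLLS} for later developments. Those bounds hide random vectors inside an oracle. Our function is given by an explicit shallow circuit, so nothing can be hidden. The quantity $(\log L)/\eps^2$ appears in Klein and Young's lower bound on the number of iterations of multiplicative-weights methods~\cite{KY}. Karbasi and Larsen~\cite{KL} bound the rounds needed to \emph{train} a boosted classifier, whereas we allow unlimited training and bound the depth of the final predictor. Steinberger and Zhang~\cite{SZ} recently noted that their regularity construction is sequential, without asserting a lower bound.

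\paragraph{Scope.}
Our lower bounds use specially constructed entropies and say nothing against Shannon entropy or min-entropy. They concern predictors and simulators that output distributions, as in~\cite{HV}. One can instead define hardness through a loss on linear scores, as in the characterization of Gopalan, Prabhakaran, and Tankala~\cite{GPT}. In our instances a good score is easy to compute, and the sequential work lies in turning it into a distribution. Finally, our simulator for symmetric entropies has polynomial size only for constant error.

\section{Technical Overview}

\subsection{Notation}

We use the functional notation of~\cite{HV}. Let $\Delta_L$ be the probability simplex on $L\ge2$ labels, with vertices $\be_y$. The pair $(X,Y)$ is described by the distribution $\mu$ of $X$ and the map $g^*:\zo^n\to\Delta_L$ giving the conditional distribution of $Y$. For $g,h:\zo^n\to\R^L$, put $\ip gh=\E_{x\sim\mu}\ip{g(x)}{h(x)}$.

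Every convex $\varphi:\Delta_L\to\R$ comes with a fixed choice of subgradient $\nabla\varphi$. We call $\varphi$ \emph{bounded} if $\nabla\varphi$ takes values in $[-1,1]^L$. The associated entropy and divergence are
\[
\Ent_\varphi(g)=-\E_{x\sim\mu}\varphi(g(x)),\qquad
\D_\varphi(u\|v)=\varphi(u)-\varphi(v)-\ip{u-v}{\nabla\varphi(v)},
\]
and $\D_\varphi(g^*\|g)=\E_{x\sim\mu}\D_\varphi(g^*(x)\|g(x))$.

A simulator $s:\zo^n\to\Delta_L$ is \emph{$\eps$-indistinguishable} from $g^*$ by $f:\zo^n\to[-1,1]^L$ if $|\ip{s-g^*}f|\le\eps$. A \emph{general distinguisher} is a map $\tau:\zo^n\times\Delta_L\to[-1,1]^L$. Writing $\tau_s(x)=\tau(x,s(x))$, we say that $s$ \emph{$\eps$-fools} $\tau$ if $\ip{s-g^*}{\tau_s}\le\eps$. The Enhanced Regularity Lemma~\cite[Theorem~4.1]{HV} gives a simulator that $\eps$-fools any given family of general distinguishers, using $O((\log L)/\eps^2)$ calls to its members. It implies Theorem~\ref{thm:hv-informal} through their identity
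\begin{equation}\label{eq:identity}
\Ent_\varphi(s)-\Ent_\varphi(g^*)=\D_\varphi(g^*\|s)-\ip{s-g^*}{\nabla\varphi\circ s}.
\end{equation}

Our circuits have negations and majority gates of unbounded fan-in. Size counts inputs, gates, and wires. The number of \emph{rounds} of an oracle circuit is the largest number of oracle gates on a path. Real inputs are written in binary. The circuits we construct exist for every input precision $b$, with size polynomial in $b$ and depth independent of $b$, and we omit this dependence.

\subsection{Formal Statement of Results}

\subsubsection{Large Alphabets}

\begin{definition}\label{def:encode}
Let $C$ be a circuit with $n$ inputs, possibly with oracle gates. An \emph{encoding of $C$ with gap $\eta$} consists of a bounded convex $\varphi:\Delta_L\to\R$, maps $g^*:\zo^n\to\Delta_L$ and $f:\zo^n\to[-1,1]^L$, and a decoder $\Dec$, such that for all $x\in\zo^n$ and $v\in\Delta_L$:
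\begin{enumerate}
\item the quantity $\mathsf{ex}(x,v):=\varphi(v)-\varphi(g^*(x))-\ip{v-g^*(x)}{f(x)}$ is nonnegative;
\item $\Dec(x,v)\in\{C(x),\bot\}$, and $\Dec(x,v)=C(x)$ if $\D_\varphi(g^*(x)\|v)\le\eta$ or $\mathsf{ex}(x,v)\le\eta$.
\end{enumerate}
The encoding has \emph{depth $D$} if $\nabla\varphi$, $f$, and $\Dec$ are computed exactly by circuits of size $\poly(L)$ and depth $D$, where $\nabla\varphi$ and $\Dec$ use at most one round of the oracle gates of $C$, and $f$ uses none.
\end{definition}

Averaging the first condition over any $\mu$ bounds the pseudoentropy gap:
\begin{equation}\label{eq:nogap}
\Ent_\varphi(s)-\Ent_\varphi(g^*)\le\ip{g^*-s}{f}\qquad\text{for every }s:\zo^n\to\Delta_L.
\end{equation}

\begin{theorem}[Encoding Theorem]\label{thm:encode}
There is a constant $c_0$ such that the following holds for all large $N$ and every circuit $C$ of size at most $N$ and depth $d\ge1$.
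\begin{enumerate}
\item[(a)] For all positive integers $m,k$ with $mk>d$ and every $L\ge(2^mkN)^{c_0}$, there is an encoding of $C$ on $L$ labels with gap $1/(128\sqrt k)$ and depth $\polylog(L)$.
\item[(b)] If $d\le\sqrt{\log N}$, there is an encoding of $C$ on $\poly(N)$ labels with gap $1/32$ and depth $O(1)$.
\end{enumerate}
\end{theorem}

Note that $\mathsf{ex}(x,v)$ is the suboptimality of $v$ for the convex objective $\varphi-\ip{\cdot}{f(x)}$. So the theorem also says that approximately minimizing an explicit convex function on the simplex is as sequential as evaluating $C$.

To state the consequences for circuit classes, fix the precision at $n$ bits per coordinate. Let $\TC^0_c$ consist of the functions computed in size $n^c$ and depth $c$, and let $\NC_c$ consist of those computed in size $n^c$ and depth $\log^cn$.

\begin{definition}
Let $\cC\in\{\TC^0,\NC\}$ and $\eps=\eps(n)$. Both statements below begin with: for every $c$ there is $c'$ such that, for all large $n$, all $L\le n^c$, and all $\mu$ and $g^*$,
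\begin{description}
\item[$\mathsf{Reg}(\cC,\eps)$:] some $s\in\cC_{c'}$ $\eps$-fools every general distinguisher in $\cC_c$.
\item[$\mathsf{Equiv}(\cC,\eps)$:] for every bounded convex $\varphi$ with $\nabla\varphi\in\cC_c$, there are a predictor $g\in\cC_{c'}$ and a simulator $s$, $\eps$-indistinguishable from $g^*$ by every $f\in\cC_c$, such that
\[
\Ent_\varphi(s)-\Ent_\varphi(g^*)\ge\D_\varphi(g^*\|g)-\eps.
\]
\end{description}
\end{definition}

The second statement is a weak form of ``hardness implies pseudoentropy'': $s$ may be inefficient, may differ from $g$, and may depend on $\varphi$. The opposite implication always holds in these classes, since its proof in~\cite{HV} only uses the distinguisher $\nabla\varphi\circ g$.

\begin{theorem}\label{thm:classes}
\leavevmode
\begin{enumerate}
\item If $1/\polylog(n)\le\eps\le2^{-7}$, then
$\mathsf{Reg}(\TC^0,\eps)\iff\mathsf{Equiv}(\TC^0,\eps)\iff\TC^0=\TC^1$.
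\item If $\eps=n^{-a}$ for a constant $a>0$ and $\cC\in\{\TC^0,\NC\}$, then
$\mathsf{Reg}(\cC,\eps)\iff\mathsf{Equiv}(\cC,\eps)\iff\cC=\Ppoly$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Optimal black-box lower bound]\label{thm:blackbox}
There is a constant $c>0$ such that for all $\eps\le2^{-9}$ and $L\ge\eps^{-1/c}$, there are $n,\mu,g^*,f$ and a bounded convex $\varphi$ satisfying \eqref{eq:nogap} and the following. Let $g:\zo^n\to\Delta_L$ have an $\{f,\nabla\varphi\}$-oracle circuit of size at most $2^{L^c}$ with at most $c(\log L)/\eps^2$ rounds. Then:
\begin{enumerate}
\item $\D_\varphi(g^*\|g)>2\eps$;
\item if $g$ is $\eps$-indistinguishable from $g^*$ by $f$, then $\Ent_\varphi(g)<\Ent_\varphi(g^*)-\eps$;
\item $g$ fails to $\eps$-fool one of the general distinguishers $-f(x)$ and $\nabla\varphi(v)$.
\end{enumerate}
\end{theorem}

\subsubsection{Small Alphabets}

Our upper bounds are for finite families of distinguishers, and depend polynomially on the logarithm of their cardinality. For circuits of size $T$, this logarithm is $O(T\log T)$. Throughout, $\eps\in(0,1/2)$.

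\begin{theorem}[Parallel Enhanced Regularity Lemma]\label{thm:small}
For all $\mu,g^*$ and every finite family $\cM$ of general distinguishers, there are simulators that $\eps$-fool every $\tau\in\cM$ and have $\cM$-oracle circuits of each of the following kinds:
\begin{enumerate}
\item[(a)] one round, constant depth, and size $\poly(n,\log|\cM|)\cdot(L/\eps)^{O(L)}$;
\item[(b)] $O(L^2\log(L/\eps))$ rounds, depth $\poly(L,\log(1/\eps))$, and size $\poly(n,\log|\cM|,L,1/\eps)$.
\end{enumerate}
In (a), the simulator takes values in a set $V$ of $O(1/\eps)^{L-1}$ points that depends only on $L$ and $\eps$.
\end{theorem}

\begin{corollary}[Multicalibration in constant depth]\label{cor:mc}
For all $\mu,g^*$ and every finite family $\cF$ of functions $f:\zo^n\to[-1,1]^L$, there is $s:\zo^n\to V$ with a one-round, constant-depth $\cF$-oracle circuit of size $\poly(n,\log|\cF|)\cdot(L/\eps)^{O(L)}$ such that
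\[
\sum_{v\in V}\Big|\E_{x\sim\mu}\big[\ip{s(x)-g^*(x)}{f(x)}\cdot\mathbb I[s(x)=v]\big]\Big|\le\eps\qquad\text{for all }f\in\cF.
\]
\end{corollary}

The exponential dependence on $L$ in (a) is necessary for any constant number of rounds.

\begin{theorem}\label{thm:small-lb}
Let $a\ge1$ and $1\le d<L$ be integers, and let $\eps=2^{-a}/(4L)$. There are $n,\mu,g^*$ and a general distinguisher $\tau$ such that every $\{\tau\}$-oracle circuit that has fewer than $d$ rounds and $\eps$-fools $\tau$ has size at least $2^{\Omega(aL/d)}/(aL)$.
\end{theorem}

\subsubsection{Symmetric Entropies}

Call $v\in\Delta_L$ \emph{tie-free} if its coordinates are distinct. We call $\varphi$ \emph{symmetric} if $\varphi(\Pi v)=\varphi(v)$ for every permutation matrix $\Pi$, and $\nabla\varphi(\Pi v)=\Pi\nabla\varphi(v)$ whenever $v$ is tie-free. The second condition only concerns the choice of subgradient and can always be arranged. Examples are $\|v\|_\infty$ (min-entropy), $\frac12\|v\|_2^2$ (collision probability), and the sum of the $j$ largest coordinates.

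\begin{theorem}\label{thm:symmetric}
For all $\mu,g^*$ and every finite family $\cF$, there is a simulator $s$ with a one-round, constant-depth $\cF$-oracle circuit of size $\poly(n,\log|\cF|)\cdot(L/\eps)^{O(1/\eps)}$ such that $s$ is $\eps$-indistinguishable from $g^*$ by every $f\in\cF$, and
\[
\Ent_\varphi(s)-\Ent_\varphi(g^*)\ge\D_\varphi(g^*\|s)-\eps\qquad\text{for every bounded symmetric convex }\varphi.
\]
\end{theorem}

\subsection{Proof Idea: A Convex Function that Decodes Its Own Argument}

It is easy to make a \emph{general} distinguisher enforce a computation. The label distribution spells out the history of the computation, and the distinguisher finds the first wrong step in the forecast. This proves Theorem~\ref{thm:small-lb}. However, the resulting gap is small, and ``find the first wrong step'' is not the gradient of a convex function.

Nemirovski's function $\max_i\{-\ip{h_i}v-i\gamma\}$ is a convex substitute. To make it small, $v$ must correlate with every $h_i$, and the offsets $i\gamma$ make the gradient point to an early $h_i$ that is still missing. We would like $h_i$ to encode step $i$ of a computation. But then evaluating the maximum seems to require all the $h_i$, and hence the whole computation.

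We let $h_i$ be a codeword, in a list-decodable code, of the \emph{entire history} up to step $i$. Suppose term $i$ attains the maximum. It beats term $i-1$ despite the offset, so $v$ has noticeable correlation with $h_i$ or with $h_{i-1}$. List decoding therefore extracts one of these two histories from $v$ itself. A history can be verified in parallel and extended by one step in parallel. So a shallow circuit finds the maximum exactly, although it cannot compute most of the terms.

Two more ingredients are needed. A point of the simplex may concentrate on a few positions of the code, where decoding is impossible. We clip its coordinates and restore convexity with a penalty shared by all terms. To reach the optimal depth, we superpose $\Theta((\log L)/\eps^2)$ codewords on the same labels, each with amplitude $\Theta(\eps)$.

For the upper bounds we replace boosting by the minimax theorem. Against one fixed average of distinguishers, a randomized forecast can be safe at each $x$ for every possible label. This is forecast hedging~\cite{FH}, which underlies game-theoretic approaches to multicalibration~\cite{HJZ,FP}. We show that the forecast can be computed in low depth when the alphabet is small or the entropies are symmetric. We then remove its randomness by hashing $x$, as in~\cite{CGN,NR}.

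\section{Preliminaries}

The following operations have circuits of polynomial size and constant depth: parity, table lookup, comparison, sorting, iterated addition and multiplication, division, and approximation of the exponential function on polynomially bounded inputs~\cite{RT,HAB}. We use them without further comment.

\subsection{Codes with Shallow Decoders}

An \emph{$(N,\delta)$-code} is a map $\Enc:\zo^N\to\Sigma^P$ in which distinct codewords agree on at most a $\delta^3/2$ fraction of positions. Its \emph{decoder} receives sets $S_1,\dots,S_P\subseteq\Sigma$ of size at most $1/\delta$. It outputs a list that includes every $z$ with $\Enc(z)_p\in S_p$ for at least $\delta P$ positions $p$.

\begin{lemma}\label{lm:codes}
For all large $N$ and all $\delta\in(0,1/2)$, there is an $(N,\delta)$-code with $N\le P\le\poly(N/\delta)$ and $|\Sigma|\le\poly(N/\delta)$, whose encoder and decoder have size $\poly(N/\delta)$ and depth $\polylog(N/\delta)$. If $\delta\ge\log^{-2}N$, there is such a code with constant depth and $|\Sigma|\le\poly(1/\delta)$.
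\end{lemma}

The proof, in Appendix~\ref{app:codes}, uses standard methods~\cite{Sudan,STV,IJKW}. List decoding in constant depth goes back to~\cite{GGHKR}.

\subsection{Superposing Signs}

\begin{lemma}\label{lm:cube}
For all $m,k\ge1$ there are $U\le2^m\poly(k)$ vectors $\rho(1),\dots,\rho(U)\in\{\pm1\}^{mk}$ whose convex hull contains $[-\alpha,\alpha]^{mk}$ for $\alpha=1/\sqrt{3k}$.
\end{lemma}
\begin{proof}
Let $\xi$ range over a $4$-wise independent sample space in $\{\pm1\}^k$ of size $\poly(k)$. Take all vectors $(b_1\xi,\dots,b_m\xi)$ with $b\in\{\pm1\}^m$. For $a\in\R^k$, the variable $Z=\ip a\xi$ has $\E Z^2=\|a\|_2^2$ and $\E Z^4\le3\|a\|_2^4$. H\"older's inequality gives $\E|Z|\ge\|a\|_2/\sqrt3\ge\alpha\|a\|_1$. Hence, for $a=(a_1,\dots,a_m)\in\R^{mk}$,
\[
\max_u\ip a{\rho(u)}=\max_\xi\sum_j|\ip{a_j}\xi|\ge\alpha\|a\|_1.
\]
So no hyperplane separates a point of the cube from the convex hull.
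\end{proof}

\subsection{Pointer Chasing}

The next lemma is standard. We handle nonuniformity by the moment method, as in~\cite{IK}.

\begin{lemma}\label{lm:pointer}
For all large $n$ and all $d\le2^{n/5}$, there are $G_1,\dots,G_d:\zo^n\to\zo^n$ such that no $\{G_i\}$-oracle circuit of size at most $2^{n/5}$ with fewer than $d$ rounds computes $G_d\circ\dots\circ G_1$ on half of the inputs.
\end{lemma}
\begin{proof}
Let $S=\lfloor2^{n/5}\rfloor$ and $t=S^2$. Fix a circuit, choose the $G_i$ at random, and run the circuit on $t$ independent uniform inputs in turn. We expose entries of the $G_i$ only when they are queried or lie on the path of one of these inputs. At most $Q=t(S+d)$ entries are ever exposed.

Consider the next input $a_0$, and let $a_i=G_i(a_{i-1})$. Call step $i$ \emph{fresh} if the entry $G_i(a_{i-1})$ is unexposed before round $i$. Step $1$ is fresh except with probability $Q/2^n$. In round $i$, first determine the query positions, then expose $a_i$, then answer the queries. If step $i$ is fresh, then $a_i$ is uniform and independent of those positions, so step $i+1$ is fresh except with probability $Q/2^n$. The output is determined after round $d-1$, and if step $d$ is fresh it equals $a_d$ with probability $2^{-n}$.

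So, given the earlier runs, this run is correct with probability at most $(dQ+1)/2^n\le1/4$. If $\lambda$ is the fraction of inputs on which the circuit is correct, then $\E\lambda^t\le4^{-t}$, and therefore $\Pr[\lambda\ge1/2]\le2^{-t}$. A union bound over the $2^{O(S\log S)}$ circuits completes the proof.
\end{proof}

\section{Encoding a Computation in an Entropy Notion}\label{sec:encode}

We prove Theorem~\ref{thm:encode}. Fix $C$. For $0\le i\le d$, the \emph{history} $z_i(x)\in\zo^N$ records $x$ and the values of all gates of depth at most $i$ on input $x$, with zeros elsewhere. Given any string $z$, we can evaluate every gate of $C$ at once on the values that $z$ records for its inputs. This tests whether $z=z_i(x)$ for some $x$ and, if so, produces $z_{i+1}(x)$. It takes constant depth and one round of oracle gates.

\subsection{From Meters to Entropies}

We first isolate what is needed from the code. The number $t_{x,i}(v)$ below measures how strongly the history $z_i(x)$ is present in $v$, and $W$ is the penalty for concentration.

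\begin{definition}
Let $\alpha\in(0,1]$ be a power of two and put $\gamma=\alpha/(8d)$. An \emph{$\alpha$-meter} consists of a map $g^*:\zo^n\to\Delta_L$, vectors $h_x\in[-1,1]^L$, and functions $W\ge0$ and $t_{x,i}$ on $\Delta_L$, for $x\in\zo^n$ and $0\le i\le d$, such that:
\begin{enumerate}
\item[(M1)] The functions $W$, $W+t_{x,0}$, and $W-t_{x,i}$ for $i\ge1$ are convex and bounded.
\item[(M2)] At the point $g^*(x)$ we have $W=0$, $t_{x,i}=\alpha$, and $0\le t_{x',i}\le\alpha/2$, for all $i$ and all $x'\ne x$. Moreover, $h_x$ is a subgradient of $W+t_{x,0}$ at $g^*(x)$.
\item[(M3)] Call $(x,i)$ \emph{visible} in $v$ if $|t_{x,i}(v)|\ge\gamma$. A circuit, given $v$ and $i$, outputs a list that includes $z_i(x)$ for every visible $(x,i)$. Further circuits compute $h_x$ from $x$, and compute the functions in (M1) and their subgradients from $v$ and the relevant history.
\end{enumerate}
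The meter has depth $D$ if these circuits have size $\poly(L)$, depth $D$, and no oracle gates.
\end{definition}

\begin{lemma}\label{lm:meter}
An $\alpha$-meter of depth $D$ on $L\ge N$ labels gives an encoding of $C$ with gap $\alpha/32$ and depth $O(D)$.
\end{lemma}
\begin{proof}
Define the following functions on $\Delta_L$, which we call \emph{pieces}:
\begin{align*}
\Psi_\bot&=3W,\\
\Psi_{x,*}&=3W+2t_{x,0}-3\alpha/2 &&(x\in\zo^n),\\
\Psi_{x,i}&=3W+2t_{x,0}-t_{x,i}-\alpha-2i\gamma &&(x\in\zo^n,\ 1\le i\le d).
\end{align*}
Up to a constant, each piece is a sum of three functions from (M1). So it is convex with a subgradient in $[-3,3]^L$. Let $\Psi$ be the maximum of all pieces, and set $\varphi=\Psi/4$ and $f(x)=h_x/2$. The piece \emph{selected} at $v$ is the lexicographically first one attaining the maximum, and $\nabla\varphi(v)$ is a quarter of its subgradient.

\medskip\noindent\emph{Computing the gradient.} We claim that every piece attaining the maximum at $v$ can be found from $v$.
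\begin{itemize}
\item If $\Psi_{x,*}$ is maximal, then $(x,0)$ is visible, since $\Psi_{x,*}\ge\Psi_\bot$ gives $t_{x,0}\ge3\alpha/4$.
\item If $\Psi_{x,i}$ is maximal, then $(x,i)$ or $(x,i-1)$ is visible. Indeed, suppose neither is. For $i=1$ we get $\Psi_{x,1}-\Psi_\bot<\gamma-\alpha<0$. For $i\ge2$ we get $\Psi_{x,i}-\Psi_{x,i-1}=t_{x,i-1}-t_{x,i}-2\gamma<0$.
\end{itemize}
The circuit for $\nabla\varphi$ computes the lists of (M3) for all $i$. It discards the strings that are not histories and extends the others by one step. For each remaining $z_i(x)$, it evaluates those of $\Psi_{x,*},\Psi_{x,i},\Psi_{x,i+1}$ that are defined. It also evaluates $\Psi_\bot$. These candidates are all pieces, and by the claim they include every maximal piece. So the circuit can identify the selected piece and output its subgradient. It has depth $O(D)$ and uses one round of oracle gates.

\medskip\noindent\emph{The first condition.} By (M2),
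\begin{equation}\label{eq:at-truth}
\Psi_{x,*}(g^*(x))=\alpha/2,\qquad\text{and every other piece is at most $0$ at $g^*(x)$.}
\end{equation}
Since $W\ge0$ and $h_x$ is a subgradient of $W+t_{x,0}$ at $g^*(x)$,
\begin{equation}\label{eq:support}
\Psi_{x,*}(v)\ge\alpha/2+2\ip{v-g^*(x)}{h_x}=\Psi(g^*(x))+4\ip{v-g^*(x)}{f(x)}.
\end{equation}
As $\Psi\ge\Psi_{x,*}$, this proves $\mathsf{ex}(x,v)\ge0$.

\medskip\noindent\emph{The second condition.} Let $\Dec(x,v)$ test whether each string in the list for $i=d$ equals $z_d(x)$. If one does, it reads off $C(x)$, and otherwise it outputs $\bot$. It never errs, and it succeeds whenever $(x,d)$ is visible. Because $2d\gamma=\alpha/4$,
\begin{equation}\label{eq:last}
\Psi_{x,d}=\Psi_{x,*}+\alpha/4-t_{x,d}.
\end{equation}

Suppose $\mathsf{ex}(x,v)\le\alpha/32$. By \eqref{eq:support} and \eqref{eq:last}, $4\,\mathsf{ex}(x,v)\ge\alpha/4-t_{x,d}(v)$. Hence $t_{x,d}(v)\ge\alpha/8\ge\gamma$.

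Suppose instead that $\D_\varphi(g^*(x)\|v)\le\alpha/32$. The tangent plane of $\Psi$ at $v$ lies below the selected piece everywhere. If that piece were not $\Psi_{x,*}$, then by \eqref{eq:at-truth} the plane would be at most $0$ at $g^*(x)$, giving $\D_\varphi(g^*(x)\|v)\ge\alpha/8$. So $\Psi_{x,*}$ is maximal at $v$, and \eqref{eq:last} gives $t_{x,d}(v)\ge\alpha/4\ge\gamma$.
\end{proof}

\subsection{A Meter with Optimal Parameters}

\begin{proof}[Proof of Theorem~\ref{thm:encode}(a)]
Let $\alpha$ be a power of two in $[1/(4\sqrt k),1/(2\sqrt k)]$. Take the $U$ vectors of Lemma~\ref{lm:cube} and keep $d+1\le mk$ of their coordinates, written $\rho_0(u),\dots,\rho_d(u)$. Put $\zeta=\gamma/(2U)$ and let $\Enc$ be an $(N,\zeta^2)$-code from Lemma~\ref{lm:codes}. Regard $\Sigma$ as a subset of $\F_2^a$ with $2^a\le2|\Sigma|$, and write $\chi_\omega(\sigma)=(-1)^{\omega\cdot\sigma}$.

The labels are the triples $y=(p,\omega,u)\in[P]\times\F_2^a\times[U]$. There are $\poly(2^mkN)$ of them. Any further labels get no mass from $g^*$ and are ignored by the functions below. With $\theta=1/(2^aP)$, define
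\begin{gather*}
h_{x,i}(p,\omega,u)=\rho_i(u)\,\chi_\omega\big(\Enc(z_i(x))_p\big),\qquad h_x=h_{x,0},\\
t_{x,i}(v)=\sum_yh_{x,i}(y)\min(v_y,\theta),\qquad W(v)=\sum_y\max(v_y-\theta,0).
\end{gather*}

Each of $W\pm t_{x,i}$ is a sum of functions of one coordinate, with slope $\pm1$ below $\theta$ and slope $1$ above it. This gives (M1).

To sample from $g^*(x)$, choose $(p,\omega)$ uniformly. Then choose $u$ so that $\E\rho_i(u)=\alpha\,\chi_\omega(\Enc(z_i(x))_p)$ for all $i$, which Lemma~\ref{lm:cube} allows. Every coordinate of $g^*(x)$ is at most $\theta$. So $W$ vanishes there, and $h_x$ is a subgradient of $W+t_{x,0}$ there. By orthogonality of characters, $t_{x',i}(g^*(x))$ is $\alpha$ times the fraction of positions on which $\Enc(z_i(x))$ and $\Enc(z_i(x'))$ agree. Histories of distinct inputs are distinct, so (M2) holds.

For (M3), define
\[
w_{i,p}(\omega)=\frac1U\sum_u\rho_i(u)\min(v_{p,\omega,u}/\theta,1)\in[-1,1],\qquad
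\widehat w_{i,p}(\sigma)=\E_\omega[w_{i,p}(\omega)\chi_\omega(\sigma)].
\]
Then $t_{x,i}(v)=U\cdot\E_p\,\widehat w_{i,p}(\Enc(z_i(x))_p)$. Let $S_p=\{\sigma\in\Sigma:|\widehat w_{i,p}(\sigma)|\ge\zeta\}$. By Parseval's identity, $|S_p|\le\zeta^{-2}$. If $(x,i)$ is visible, the average over $p$ has absolute value at least $2\zeta$, so $\Enc(z_i(x))_p\in S_p$ for at least a $\zeta$ fraction of positions. The decoder therefore lists $z_i(x)$. The other circuits in (M3) consist of the encoder and arithmetic.

Lemma~\ref{lm:meter} now gives gap $\alpha/32\ge1/(128\sqrt k)$ and depth $\polylog(L)$.
\end{proof}

\subsection{A Meter of Constant Depth}

The meter above decodes from agreement below $1/U$, which is too small for our constant-depth code when $m$ is large. For part (b), we give each history its own symbol in the label.

\begin{proof}[Proof of Theorem~\ref{thm:encode}(b)]
Let $\alpha=1$ and $\delta=\gamma^2/8\ge\log^{-2}N$, and take the constant-depth $(N,\delta)$-code of Lemma~\ref{lm:codes}. The labels are the tuples $(p,\sigma_0,\dots,\sigma_d)\in[P]\times\Sigma^{d+1}$. Since $|\Sigma|\le\polylog(N)$ and $d\le\sqrt{\log N}$, there are $\poly(N)$ labels.

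Let $v^{(i)}(p,\sigma)$ be the mass that $v$ gives to labels with position $p$ and $\sigma_i=\sigma$. Define
\[
t_{x,i}(v)=\sum_p\min\Big(v^{(i)}\big(p,\Enc(z_i(x))_p\big),\frac1P\Big),\qquad
W(v)=\sum_{p,\sigma}\max\Big(v^{(0)}(p,\sigma)-\frac1P,\,0\Big).
\]
Let $h_x$ be the indicator vector of the labels with $\sigma_0=\Enc(z_0(x))_p$. The function $W$ is convex with subgradients in $\zo^L$, and $-t_{x,i}$ is convex with subgradients in $\{-1,0\}^L$. Also,
\begin{equation}\label{eq:meter-b}
W(v)+t_{x,0}(v)=\ip v{h_x}+\sum_p\ \sum_{\sigma\ne\Enc(z_0(x))_p}\max\Big(v^{(0)}(p,\sigma)-\frac1P,\,0\Big),
\end{equation}
which is convex with subgradients in $\zo^L$. This gives (M1).

To sample from $g^*(x)$, choose $p$ uniformly and set $\sigma_i=\Enc(z_i(x))_p$ for all $i$. Then $W(g^*(x))=0$, and $t_{x',i}(g^*(x))$ is the agreement between two codewords. Together with \eqref{eq:meter-b}, this gives (M2).

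For (M3), let $S_p=\{\sigma:v^{(i)}(p,\sigma)\ge\gamma/(2P)\}$. If $(x,i)$ is visible, then $\Enc(z_i(x))_p\in S_p$ for at least $\gamma P/2$ positions. Since $\sum_p|S_p|\le2P/\gamma$, at most $\gamma P/4$ of the sets have size above $8/\gamma^2=1/\delta$. Replace those sets by the empty set. At least $\gamma P/4\ge\delta P$ agreeing positions remain, so the decoder lists $z_i(x)$. Lemma~\ref{lm:meter} completes the proof.
\end{proof}

\section{Depth Lower Bounds}

\subsection{Circuit Classes}

\begin{proof}[Proof of Theorem~\ref{thm:classes}]
We start with a standard slicing argument. Suppose that for some $c$, every circuit of size $n$ and depth $\sqrt{\log n}$ has an equivalent circuit in $\TC^0_c$. Cut a circuit of polylogarithmic depth into slices of that depth and replace each slice. The size stays polynomial and the depth falls by a factor $\Omega(\sqrt{\log n})$. Constantly many repetitions give $\NC=\TC^0$. In particular, $\TC^0=\TC^1$ is equivalent to $\TC^0=\NC$. Since the classes are nonuniform, such a collapse puts each $\NC_c$ inside a single $\TC^0_{c'}$, as one sees by choosing the worst function for each $n$. The same remark applies to collapses of $\Ppoly$.

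\medskip\noindent\emph{The collapse implies $\mathsf{Reg}$.} The simulator of~\cite[Algorithm~1]{HV} performs $O((\log L)/\eps^2)$ iterations. Each consists of one distinguisher call, a vector addition, and an approximate softmax with $O(\log(L/\eps))$ output bits per coordinate. So the simulator is in $\NC$ in the first case and in $\Ppoly$ in the second. The collapse puts it in the required class.

\medskip\noindent\emph{$\mathsf{Reg}$ implies $\mathsf{Equiv}$.} Take $s$ that fools $\nabla\varphi$ and $\pm f$ for all $f\in\cC_c$. Put $g=s$ and apply \eqref{eq:identity}.

\medskip\noindent\emph{$\mathsf{Equiv}$ implies the collapse.} Assume $\mathsf{Equiv}(\cC,\eps)$. Suppose a circuit $C$ with $n$ inputs has an encoding on at most $n^c$ labels, with gap at least $4\eps$ and with $\nabla\varphi,f,\Dec\in\cC_c$. We claim that $C\in\cC_{c''}$ for a constant $c''$ depending only on $c$.

For every $\mu$, the assumption and \eqref{eq:nogap} give $g\in\cC_{c'}$ with $\D_\varphi(g^*\|g)\le2\eps$. By Markov's inequality, $\Dec(x,g(x))=C(x)$ with probability at least $1/2$ over $x\sim\mu$. Apply this repeatedly, with $\mu$ uniform on the inputs not yet handled. After at most $n+1$ steps every input is handled. Since $\Dec$ never errs, we can run all these predictors in parallel and output any answer other than $\bot$. This proves the claim.

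For the first part, apply the claim with Theorem~\ref{thm:encode}(b), padding the input length to the size of the circuit. The gap is $1/32\ge4\eps$, and slicing gives $\NC=\TC^0$.

For the second part with $\cC=\NC$, take any circuit of size $n_0$. Pad its input to length $n=\poly(n_0)$ so that $k=\lfloor(512\eps)^{-2}\rfloor$ exceeds $n_0$. Theorem~\ref{thm:encode}(a) with $m=1$ gives gap at least $4\eps$, so the claim yields $\Ppoly=\NC$.

Finally, $\mathsf{Equiv}(\TC^0,n^{-a})$ implies $\mathsf{Equiv}(\TC^0,2^{-7})$, and hence $\NC=\TC^0$. It is then the same statement as $\mathsf{Equiv}(\NC,n^{-a})$, so $\Ppoly=\NC=\TC^0$.
\end{proof}

\subsection{Black-Box Simulators}

\begin{proof}[Proof of Theorem~\ref{thm:blackbox}]
For a small constant $\kappa>0$, put
\[
n=\lfloor L^\kappa\rfloor,\qquad m=\lfloor\kappa\log L\rfloor,\qquad k=\lfloor(512\eps)^{-2}\rfloor,\qquad d=mk-1.
\]
Let $C=G_d\circ\dots\circ G_1$ be the oracle circuit from Lemma~\ref{lm:pointer}. Its size is $N=O(dn)$. Choosing $\kappa$ small and then $c$ much smaller ensures $(2^mkN)^{c_0}\le L$. So Theorem~\ref{thm:encode}(a) gives an encoding with gap at least $4\eps$. Let $\mu$ be uniform.

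Let $g$ be as in the statement, and replace its oracle gates by their circuits. Then $x\mapsto\Dec(x,g(x))$ has a $\{G_i\}$-oracle circuit of size $\poly(2^{L^c},L)\le2^{n/5}$ with at most $c(\log L)/\eps^2+1<d$ rounds. By Lemma~\ref{lm:pointer}, it outputs $\bot$ on more than half of the inputs. On each such input, both $\D_\varphi(g^*(x)\|g(x))$ and $\mathsf{ex}(x,g(x))$ exceed $4\eps$. Both quantities are always nonnegative, so
\[
\D_\varphi(g^*\|g)>2\eps\qquad\text{and}\qquad\Ent_\varphi(g^*)-\Ent_\varphi(g)-\ip{g-g^*}f>2\eps.
\]
These inequalities give the first two items. If $g$ $\eps$-fooled both $-f$ and $\nabla\varphi$, then \eqref{eq:identity} and \eqref{eq:nogap} would give $\D_\varphi(g^*\|g)\le2\eps$. This proves the third.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small-lb}]
Put $n=a\lfloor(L-1)/d\rfloor\ge aL/(2d)$. We may assume that $n$ is large and $d\le2^{n/5}$, since otherwise the claimed bound is at most $1$. Take the $G_i$ from Lemma~\ref{lm:pointer}, and let $\mu$ be uniform.

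Write the strings $x_1=G_1(x),\dots,x_d=G_d(x_{d-1})$ as at most $L-1$ digits in base $2^a$. A digit $j$ is represented by a coordinate of $g^*(x)$ equal to $j2^{-a}/L$. The last coordinate takes the remaining mass.

The distinguisher $\tau(x,v)$ rounds the coordinates of $v$ to the nearest digits, obtaining strings $\hat x_1,\dots,\hat x_d$. With $\hat x_0=x$, it tests in one round whether $\hat x_i=G_i(\hat x_{i-1})$ for all $i$. If so, it outputs $0$. Otherwise, at the first failure it knows the true $x_i$. It picks a coordinate $y$ holding a wrong digit of $\hat x_i$ and outputs $\mathrm{sign}(v_y-g^*(x)_y)\,\be_y$. In that case $\ip{v-g^*(x)}{\tau(x,v)}\ge2^{-a}/(2L)=2\eps$.

A simulator that $\eps$-fools $\tau$ therefore reveals $x_d$ on at least half of the inputs. If it has size $S$ and fewer than $d$ rounds, Lemma~\ref{lm:pointer} gives $\poly(S,a,L)\ge2^{n/5}$.
\end{proof}

\section{Shallow Simulators}

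It suffices to achieve error $O(\eps)$ with $\eps$ a power of two. In this section, a \emph{net} is a set $V\subseteq\Delta_L$ of points with $O(\log(L/\eps))$-bit coordinates such that every point of $\Delta_L$ is within $\ell_1$ distance $\eps$ of $V$. We read oracle answers only to accuracy $\eps$.

\subsection{From Hedged Forecasts to a Deterministic Simulator}

Let $F$ be a general distinguisher. A \emph{responder} to $F$ is a circuit that, given $x$, outputs a distribution $\pi_x$ on $V$, as a list of points and weights, such that
\begin{equation}\label{eq:respond}
\E_{v\sim\pi_x}\ip{v-\be_y}{F(x,v)}\le O(\eps)\qquad\text{for every label }y.
\end{equation}
This condition does not involve $g^*$. A suitable $\pi_x$ always exists by the minimax theorem: for each $u\in\Delta_L$, the nearest $v\in V$ satisfies $\ip{v-u}{F(x,v)}\le\eps$.

\begin{lemma}\label{lm:lift}
Let $\cM$ be a finite family of general distinguishers and let $V$ be a net. There are $K=O((n+\log(L|V|))/\eps^2)$ and $B=O(\log(2|\cM|)/\eps^2)$ with the following property. Suppose every average of $K$ members of $\cM$ has a responder of size $S$ and depth $D$ with $R$ rounds. Then for all $\mu,g^*$, some $s:\zo^n\to V$ $O(\eps)$-fools every $\tau\in\cM$ and has a circuit of size $\poly(n,B,S,L)$ and depth $D+O(1)$ with $R$ rounds.
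\end{lemma}
\begin{proof}
Call $x$ \emph{light} if $\mu(x)\le1/B$. There are at most $B$ other inputs. On each of them we hardwire the point of $V$ nearest to $g^*(x)$, so together they contribute at most $\eps$ to any advantage. For $\sigma:\zo^n\to V$, let
\[
A(\sigma,\tau)=\sum_{x\text{ light}}\mu(x)\ip{\sigma(x)-g^*(x)}{\tau(x,\sigma(x))}.
\]

Given a responder and $\vartheta\in(0,1]$, let $\sigma_\vartheta(x)$ be the first point in its output list at which the cumulative weight reaches $\vartheta$. Computing $\sigma_\vartheta$ adds constant depth. For uniform $\vartheta$, the point $\sigma_\vartheta(x)$ has distribution $\pi_x$. Let $\mathcal S$ be the finite set of all functions obtained in this way from the assumed responders.

Let $\nu$ be a distribution on $\cM$. By Hoeffding's inequality and a union bound, some average $F$ of $K$ members is within $\eps$ of $\E_{\tau\sim\nu}\tau$ in every coordinate on $\zo^n\times V$. Averaging \eqref{eq:respond} over $y\sim g^*(x)$ and over light $x$ shows that some $\sigma_\vartheta$ has $\E_{\tau\sim\nu}A(\sigma_\vartheta,\tau)\le O(\eps)$. By the minimax theorem, there is a distribution $\mathcal D$ on $\mathcal S$ with $\E_{\sigma\sim\mathcal D}A(\sigma,\tau)\le O(\eps)$ for all $\tau\in\cM$.

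It remains to remove the randomness. Take $B$ to be a power of two, and hash $\zo^n$ into $B$ buckets by a random $\F_2$-linear map $H$. Let $\mu_b$ be the mass of the light inputs in bucket $b$. Then $\E\sum_b\mu_b^2\le2/B$, and we fix an $H$ achieving this bound. Draw $\sigma^{(1)},\dots,\sigma^{(B)}$ independently from $\mathcal D$, and set $s(x)=\sigma^{(H(x))}(x)$ for light $x$.

For each $\tau$, the quantity $A(s,\tau)$ has mean at most $O(\eps)$ and is a sum of independent terms in $[-2\mu_b,2\mu_b]$. It exceeds its mean by more than $\eps$ with probability at most $\exp(-\eps^2B/16)<1/|\cM|$. So one choice works for every $\tau$. The circuit evaluates all the $\sigma^{(b)}$ in parallel and selects one.
\end{proof}

\subsection{Small Alphabets}

Fix $F$ and $x$, and write $M(v,u)=\ip{v-u}{F(x,v)}\in[-2,2]$. Extend $M$ linearly to distributions in its first argument.

\begin{proof}[Proof of Theorem~\ref{thm:small}(a)]
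Take a net with $|V|=O(1/\eps)^{L-1}$ and put $\beta=\ln(2|V|)/\eps$. For $u\in\Delta_L$, define
\[
\pi^u(v)\propto e^{-\beta M(v,u)},\qquad Q(u)=-\frac1\beta\ln\sum_{v\in V}e^{-\beta M(v,u)}.
\]
Then $Q(u)\le\min_vM(v,u)\le\eps$. Also, $M(\pi^u,u)-Q(u)$ equals the Shannon entropy of $\pi^u$, in nats, divided by $\beta$. So $M(\pi^u,u)\le2\eps$.

Let $u^*$ maximize $Q$ on $\Delta_L$. The derivative of $Q$ at $u^*$ toward $\be_y$ is $M(\pi^{u^*},\be_y)-M(\pi^{u^*},u^*)$, and it is nonpositive. Therefore $M(\pi^{u^*},\be_y)\le2\eps$ for all $y$.

Moving $u$ by $\eps/\beta$ in $\ell_1$ changes each exponent by at most $\eps$, and so changes $\pi^u$ by $O(\eps)$ in $\ell_1$. Fix a cover of $\Delta_L$ at this scale, with $(L/\eps)^{O(L)}$ points. The responder queries $F(x,v)$ for all $v\in V$ in one round. It approximates $\pi^u$ within $\eps$ in $\ell_1$ for every $u$ in the cover, and outputs the approximation $\pi$ minimizing $\max_yM(\pi,\be_y)$. This satisfies \eqref{eq:respond} and takes constant depth. Apply Lemma~\ref{lm:lift}.
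\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mc}]
Apply part (a) to the distinguishers $r(v)f(x)$, for $f\in\cF$ and $r:V\to\{\pm1\}$ extended by zero outside $V$. Here $\log|\cM|\le|V|+\log|\cF|$, and each distinguisher needs one $\cF$-gate and a table lookup. For the best $r$, the advantage is exactly the sum in the statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}(b)]
Condition \eqref{eq:respond} is an expected variational inequality~\cite{EVI}. Such inequalities can be solved by the ellipsoid method, following~\cite{PR,NOR}, and we recall the argument. Let $V$ be a full binary grid, fine enough to be a net.

Run the central-cut ellipsoid method~\cite{GLS} in the affine hull of $\Delta_L$, starting from a ball of radius $1$ containing $\Delta_L$. If the center $c_j$ is outside $\Delta_L$, cut with a violated facet. Otherwise round $c_j$ to $v_j\in V$, let $F_j$ approximate $F(x,v_j)$ to accuracy $\eps$, and keep the halfspace $\{u:\ip{c_j-u}{F_j}\ge0\}$. If $F_j$ is a constant vector, then $v_j$ alone satisfies \eqref{eq:respond} and we stop.

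After $O(L^2\log(L/\eps))$ steps, the ellipsoid has smaller volume than $(\eps/2)\Delta_L$. If some $u\in\Delta_L$ had $\ip{c_j-u}{F_j}>\eps$ at every queried step, then all of $(1-\eps/2)u+(\eps/2)\Delta_L$ would survive every cut, which is impossible. So every $u$ has a step $j$ with $M(v_j,u)\le O(\eps)$. By the minimax theorem, some distribution on the $v_j$ satisfies \eqref{eq:respond}, and linear programming finds one.

Apart from the evaluations of $F$, this takes time $\poly(L,\log(1/\eps))$. Each evaluation takes one round and constant depth. Apply Lemma~\ref{lm:lift}.
\end{proof}

\subsection{Symmetric Entropies}

Up to relabeling, there are few probability vectors. The following bound uses Birg\'e's decomposition~\cite{Birge}.

\begin{lemma}\label{lm:orbits}
There is a net that consists of tie-free points, is closed under permuting coordinates, and has $(L/\eps)^{O(1/\eps)}$ orbits.
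\end{lemma}
\begin{proof}
Let $v_1\ge\dots\ge v_L$, with $v_i=0$ for $i>L$. Let $i^+$ be the least number of the form $\lfloor(1+\eps)^j\rfloor$ that is at least $i$, so $i^+\le(1+\eps)i$. Replace each $v_i$ by $v_{i^+}$. If $v$ is uniform on $[t]$, this removes at most $\eps(t+1)$ coordinates, and hence mass at most $2\eps$. Every sorted vector is a mixture of such vectors, so the same bound holds in general.

Next, round each entry down to a power of $1+\eps$, or to zero if it is below $\eps/L$. This removes mass at most $2\eps$. The result is a monotone map between two ordered sets of size $O(\log(L/\eps)/\eps)$, and there are $(L/\eps)^{O(1/\eps)}$ such maps. For each map that occurs, choose a tie-free point of $\Delta_L$ with $O(\log(L/\eps))$-bit coordinates within distance $O(\eps)$. Include all its permutations, and rescale $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:symmetric}]
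Let $V$ be the net of Lemma~\ref{lm:orbits}, with $J$ orbits. Call $r:V\to[-1,1]^L$ \emph{equivariant} if $r(\Pi v)=\Pi r(v)$ for all $\Pi$ and $v$. Since the points of $V$ are tie-free, such a map is specified by an arbitrary vector for each orbit. So every equivariant map is a convex combination of the $2^{LJ}$ equivariant maps with values in $\{\pm1\}^L$.

Let $\cM$ consist of these $2^{LJ}$ maps, extended by zero outside $V$, together with $\pm f$ for $f\in\cF$. Suppose $s:\zo^n\to V$ fools $\cM$. Then it is indistinguishable from $g^*$ by $\cF$. It also fools $\nabla\varphi$ for every bounded symmetric $\varphi$, because $\nabla\varphi$ is equivariant on $V$. By \eqref{eq:identity}, this is what we need. By Lemma~\ref{lm:lift}, it remains to construct responders with only $\cF$-gates.

An average of members of $\cM$ has the form $F(x,v)=\bar f(x)+r(v)$, where $r$ is equivariant and $\bar f$ is computed with one round of $\cF$-gates. Round the entries of $\bar f(x)$ to multiples of $\eps$, and sort them to write the result as $\Pi a$ with $a$ sorted. There are only $(L+1)^{O(1/\eps)}$ possible vectors $a$. For each one, the minimax theorem gives a distribution $\pi^a$ on $V$ with
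\[
\E_{v\sim\pi^a}\ip{v-\be_y}{a+r(v)}\le O(\eps)\qquad\text{for all }y.
\]
By Carath\'eodory's theorem we may take $\pi^a$ to have at most $L+1$ points, and we may round its weights to $O(\log(L/\eps))$ bits. We hardwire all these distributions in a table.

The responder looks up $\pi^a$ and applies $\Pi$ to each of its points. By equivariance,
\[
\ip{\Pi v-\be_y}{\Pi a+r(\Pi v)}=\ip{v-\Pi^{-1}\be_y}{a+r(v)},
\]
so \eqref{eq:respond} holds. Rounding, sorting, table lookup, and permuting all take constant depth.
\end{proof}

\appendix
\section{Deferred Proofs}\label{app:codes}

We prove Lemma~\ref{lm:codes}.

\subsection{Decoding in Polylogarithmic Depth}

We use Reed--Solomon codes and Sudan's algorithm~\cite{Sudan}. Take a prime $q$ with $2N^2/\delta^3\le q\le O(N^2/\delta^3)$. The message gives the coefficients of a polynomial $A$ of degree less than $N$ over $\F_q$, and the codeword lists its $q$ values. Distinct codewords agree on at most an $N/q\le\delta^3/2$ fraction of positions.

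The decoder's input specifies at most $q/\delta$ points $(p,\sigma)$. Some nonzero polynomial $Q(X,Y)$ with individual degrees at most $\sqrt{q/\delta}$ vanishes on all of them. Finding one is a linear-algebra problem, solvable in polylogarithmic depth~\cite{BGH,Mul}. The polynomial $Q(X,A(X))$ has degree at most $N\sqrt{q/\delta}<\delta q$, so it is zero for every $A$ that must be listed.

Since $\deg_YQ<q$, some derivative $Q_j=\partial_Y^jQ$ satisfies $Q_j(X,A(X))=0$ and $(\partial_YQ_j)(X,A(X))\ne0$. The latter polynomial has degree less than $q$, so it is nonzero at some $p\in\F_q$. Given $j$, $p$, and $A(p)$, Newton iteration recovers $A$ modulo $(X-p)^N$ in $O(\log N)$ steps of polynomial arithmetic. We try all such triples in parallel.

\subsection{Decoding in Constant Depth}

First, an $(N,\delta)$-code has at most $2/\delta^3$ messages that must be listed. Suppose there are $J$ of them, and let $n_{p,\sigma}$ count those with symbol $\sigma$ at position $p$. By Cauchy--Schwarz,
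\[
(J\delta P)^2\le\Big(\sum_p\sum_{\sigma\in S_p}n_{p,\sigma}\Big)^2\le\frac P\delta\sum_{p,\sigma}n_{p,\sigma}^2\le\frac P\delta\Big(JP+\frac{J^2\delta^3P}2\Big),
\]
which gives the bound.

\begin{lemma}\label{lm:compose}
Let $r,D\ge1$, and let $q\ge2^{13}D^2/\delta^4$ be a power of two. Suppose there is a $((3D+1)\log q,\delta/2)$-code of length $P_0$ whose circuits have size $S_0$ and constant depth. Then there is a $(\binom{r+D}D,\delta)$-code of length $q^{4r}P_0$, over the same alphabet, whose circuits have size $\poly(q^r,S_0)$ and constant depth.
\end{lemma}
\begin{proof}
The message gives the coefficients of an $r$-variate polynomial $A$ of total degree at most $D$ over $\F_q$. For each of the $q^{4r}$ curves $\Gamma:\F_q\to\F_q^r$ of degree at most $3$, the codeword has a block containing the inner encoding of $A\circ\Gamma$. The map $A\mapsto A\circ\Gamma$ is $\F_2$-linear, so encoding takes constant depth. Distinct polynomials agree at $\Gamma(0)$ for at most a $D/q$ fraction of curves. Hence distinct codewords agree on at most a $D/q+\delta^3/16\le\delta^3/2$ fraction of positions.

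\medskip\noindent\emph{The decoder.} Run the inner decoder on each block and re-encode its outputs. This yields the set $\cL(\Gamma)$ of inner messages with agreement at least $\delta/2$ in that block. It has at most $J=16/\delta^3$ elements, each a univariate polynomial of degree at most $3D$.

Let $T\subseteq\F_q$ contain one element of each pair $\{t,t+1\}$. For $t\in T$, the \emph{endpoints} of $(\Gamma,t)$ are $(\Gamma(t),\Gamma(t+1))$. For each $b\in\F_q^r$ and $e\in\F_q$, define a table $A_{b,e}:\F_q^r\to\F_q$ by voting. Each $(\Gamma,t)$ with endpoints $(b,a)$ finds the first $G\in\cL(\Gamma)$ with $G(t)=e$, if there is one, and votes for $G(t+1)$. The plurality value is $A_{b,e}(a)$.

Next, correct each table. For each $a$ and each direction $a'\in\F_q^r$, interpolate a value at $a$ from the entries at $a+ja'$, for $D+1$ fixed distinct nonzero $j$. Take the plurality over $a'$. Finally, output the coefficients determined by each corrected table, which is a linear operation. All these steps have constant depth.

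\medskip\noindent\emph{Analysis.} Let $A$ have agreement at least $\delta$. Call $\Gamma$ \emph{good} if $A\circ\Gamma\in\cL(\Gamma)$. The fraction $\lambda$ of good curves is at least $\delta/2$. Choose $(\Gamma,t)$ uniformly, so that its endpoints are uniform.

Let $Z$ be the set of pairs $(b,a)$ conditioned on which $\Gamma$ is good with probability less than $\lambda/2$, and let $\eta$ be its density. Let $\psi(\Gamma)$ be the fraction of $t\in T$ whose endpoints lie in $Z$. The values of a random cubic curve are $4$-wise independent, so $\psi$ has mean $\eta$ and variance at most $2\eta/q$. Its covariance with the indicator of goodness is at most $-\lambda\eta/2$. Cauchy--Schwarz gives $\lambda\eta/2\le\sqrt{2\lambda\eta/q}$, and so $\eta\le8/(\lambda q)$.

Call $(\Gamma,t)$ \emph{confused} if some $G\in\cL(\Gamma)$ other than $A\circ\Gamma$ agrees with $A\circ\Gamma$ at $t$. This has probability at most $6JD/q$. By Markov's inequality, the pairs $(b,a)$ conditioned on which it has probability at least $\lambda/4$ have density at most $24JD/(\lambda q)$.

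For a pair $(b,a)$ outside these two sets and for $e=A(b)$, more than a $\lambda/4$ fraction of the voters vote for $A(a)$, and less than a $\lambda/4$ fraction vote for anything else. The two sets have total density at most $32JD/(\lambda q)\le1/(8D)$. So for some $b$, the table $A_{b,A(b)}$ is wrong on at most a $1/(8D)$ fraction of points. For every $a$, a random direction then meets a wrong entry with probability at most $(D+1)/(8D)\le1/4$. The corrected table is therefore exactly $A$.
\end{proof}

Now let $\delta\ge\log^{-2}N$, and put $\ell=\lceil\log N\rceil$ and $r=\lceil\ell/\log\ell\rceil$. We apply Lemma~\ref{lm:compose} twice with this $r$, each time with the smallest admissible $q$. In both applications $q\le\poly(\ell)$, so $q^r\le\poly(N)$.

The outer application uses $D=\ell^2$, for which $\binom{r+D}D\ge\ell^r\ge N$. It needs an inner code with parameter $\delta/2$ for messages of $O(\ell^2\log\ell)$ bits. We build that code by a second application with $D=3$, which suffices because $\binom{r+3}3=\Omega(\ell^3/\log^3\ell)$. This in turn needs a code for messages of $O(\log(1/\delta))$ bits. For that we take the code of length one whose only symbol is the message. The resulting alphabet has size $\poly(1/\delta)$, which completes the proof of Lemma~\ref{lm:codes}. \qed

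\end{document}
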